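# Proving the Non-Zero-Locator Bound by a Triangular Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof of the Zeh–Bezzateev bound on the minimum distance of $q$-ary cyclic codes is given. The bound concerns two nonzero simple-root cyclic codes of co-prime lengths in the same characteristic. If their zeros together cover $\mu-1$ consecutive positions, then the product of their minimum distances is at least $\mu$.

We obtain it from the rank of one triangular matrix. No rational functions, product codes or Vandermonde determinants are needed, and the BCH bound is not assumed.

## I. Introduction

The zeros of a cyclic code are easy to list, whereas its minimum distance is hard to determine. Lower bounds are therefore usually read off from patterns of zeros. The Bose–Ray-Chaudhuri–Hocquenghem (BCH, [1], [2]) bound needs one run of zeros, and the Hartmann–Tzeng (HT, [3]) bound needs equally spaced runs. More general patterns were treated by Roos [4], [5], van Lint and Wilson [6], and Betti and Sala [7].

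Zeh and Bezzateev [8], [9], building on [10], fill the gaps between the zeros of a code of distance $d$ with the zeros of a second code of co-prime length and distance $d_\ell$, the *non-zero-locator code*. Their main theorem says that a combined run of length $\mu-1$ forces $d\ge\lceil\mu/d_\ell\rceil$. Extensions of HT and Roos type are given in [11], [12]. We know of two proofs of the theorem.

The original proof writes a power series as a sum of $dd_\ell$ fractions, passes to a common denominator and bounds the degree of the numerator. It requires the numerator to be nonzero, which comes from a linear independence argument (see [11, proof of Thm. 6]).

The simplest earlier proof known to us is that of Zeh, Wachter-Zeh, Gadouleau and Bezzateev [11, Thm. 4]. It is immediate once four results are granted: the product of the two codes has distance $dd_\ell$, it is cyclic [13], its defining set is the one described by Lin and Weldon [14], and the BCH bound holds. If the language of product codes is removed, one still has to show that $dd_\ell$ locators are pairwise distinct and that their Vandermonde matrix is nonsingular.

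Both proofs thus rest on the independence of $dd_\ell$ terms. The proof given here only *counts* these terms. It looks at the position where the run of zeros *ends*. That position yields a nonsingular triangular matrix of order at least $\mu$, which is visibly a sum of $dd_\ell$ matrices of rank one. None of the four results above is used.

The tools are classical. A run of zeros followed by a nonzero term is the basic device in the linear complexity approach of Massey and Schaub [15] to the BCH bound, where it is combined with Blahut's theorem [16]; see also [7, Lemma 3.2]. The count is the familiar one behind $\operatorname{rank}(A\circ B)\le\operatorname{rank}A\cdot\operatorname{rank}B$ for entrywise products (see, e.g., [17, Lemma 6]). Our contribution is to apply these two ideas directly to the product of two spectra, so that co-primality serves only to end the run.

Section II fixes the notation. Section III contains the theorem and its complete proof. Section IV, which is not needed for that proof, records what the same argument gives when the lengths have a common divisor. Section V concludes.

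## II. Preliminaries

We write $\mathcal C(q;n,k,d)$ for a cyclic code over $\mathbb F_q$ of length $n$, dimension $k\ge1$ and minimum distance $d$. As in [8], $\gcd(n,q)=1$. Codewords are polynomials of degree less than $n$, and the weight of a codeword is its number of nonzero coefficients. For a fixed element $\alpha$ of order $n$, the defining set is

$$D_{\mathcal C}=\{j\in\mathbb Z:\ c(\alpha^j)=0\ \text{ for all } c(x)\in\mathcal C\}.$$

A second cyclic code $\mathcal L(q_\ell;n_\ell,k_\ell,d_\ell)$ follows the same conventions, with an element $\beta$ of order $n_\ell$. All calculations take place in a field containing $\mathbb F_q$, $\mathbb F_{q_\ell}$, $\alpha$ and $\beta$. This is the setting of [8], with the orders of $\alpha$ and $\beta$ made explicit as in [9, Def. 2].

We use three elementary facts:

- A nonzero polynomial of degree less than $n$ has fewer than $n$ roots.
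- The residue classes $u \bmod n$ and $v \bmod n_\ell$ intersect if $u\equiv v \bmod \gcd(n,n_\ell)$ (Chinese remainder theorem).
- A sum of $N$ matrices of rank one has rank at most $N$.

## III. The Non-Zero-Locator Bound

We recall the notion of [8, Def. 2]. The condition on the lengths is stated separately, in the theorem.

**Definition 1 (Non-Zero-Locator Code).** Let $\mu\ge0$ and $e$ be integers. The code $\mathcal L$ is a non-zero-locator code of $\mathcal C$ with parameters $\mu$ and $e$ if, for all $c(x)\in\mathcal C$ and $a(x)\in\mathcal L$, the sequence

$$S_j=c(\alpha^{j+e})\,a(\beta^j)$$

satisfies

$$S_j=0\qquad\text{for } 0\le j\le\mu-2. \tag{1}$$

In [8], condition (1) is written as $\sum_{j\ge0}S_jx^j\equiv0 \bmod x^{\mu-1}$.

Let $\mathcal Y$ and $\mathcal Z$ be the supports of $c(x)$ and $a(x)$. Multiplying out the two factors gives

$$S_j=\sum_{(i,h)\in\mathcal Y\times\mathcal Z}c_ia_h\alpha^{ie}\,(\alpha^i\beta^h)^j. \tag{2}$$

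**Theorem 1 (Minimum Distance, [8, Thm. 2]).** *Let $\mathcal L(q_\ell;n_\ell,k_\ell,d_\ell)$ be a non-zero-locator code of $\mathcal C(q;n,k,d)$ with parameters $\mu$ and $e$, and let $\gcd(n,n_\ell)=1$. Then*

$$d\ge\left\lceil\frac{\mu}{d_\ell}\right\rceil .$$

*Proof.* Take $c(x)\in\mathcal C$ of weight $d$ and $a(x)\in\mathcal L$ of weight $d_\ell$.

Since $\deg c<n$, some power of $\alpha$ is not a root of $c(x)$. Hence $c(\alpha^{j+e})\ne0$ for all $j$ in some residue class modulo $n$. Likewise, $a(\beta^j)\neq0$ for all $j$ in some class modulo $n_\ell$. The two classes intersect, so there is a least $t\ge0$ with $S_t\ne0$. By (1), $t+1\ge\mu$.

By the choice of $t$, the matrix

$$\mathbf T=(S_{t+r-s})_{0\le r,s\le t}=
\begin{pmatrix}
S_t&0&\cdots&0\\
S_{t+1}&S_t&\cdots&0\\
\vdots&\vdots&\ddots&\vdots\\
S_{2t}&S_{2t-1}&\cdots&S_t
\end{pmatrix}$$

is triangular with nonzero diagonal. Each of the $dd_\ell$ terms of (2) has the form $\lambda z^j$. It contributes to $\mathbf T$ the matrix $(\lambda z^{r}\cdot z^{t-s})_{r,s}$, which is a column times a row. Therefore

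$$\mu\le t+1=\operatorname{rank}\mathbf T\le d\,d_\ell. \qquad\blacksquare$$

**Example 1 (Binary Code of Length 21, [8, Ex. 1]).** The defining set of the code $\mathcal C(2;21,7,8)$ considered in [8] contains $1,2,3,4,6,7,8,9,11,12$. Let $\mathcal L$ be the single parity check code of length $5$, and take $a(x)=1+x$ and $e=0$. The factor $1+\beta^j$ vanishes at $j=0,5,10$, so $t\ge13$. Thus $\mathbf T$ has rank at least $14$ and is a sum of $2d$ matrices of rank one, which gives $d\ge7$.

## IV. Lengths with a Common Divisor

### A. A Condition That Ends the Run

The proof of Theorem 1 never asks whether the elements $\alpha^i\beta^h$ are distinct. It needs only one nonzero $S_j$, so co-primality can be replaced by a weaker condition.

**Proposition 1.** *Let $\mathcal L$ be a non-zero-locator code of $\mathcal C(q;n,k,d)$ with parameters $\mu$ and $e$. Let $a(x)\in\mathcal L$ have weight $w$, and suppose that every residue class modulo $\gcd(n,n_\ell)$ contains an integer $v$ with $a(\beta^v)\neq0$. Then $d\ge\lceil\mu/w\rceil$.*

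*Proof.* Take $c(x)\in\mathcal C$ of weight $d$ and an integer $u$ with $c(\alpha^{u+e})\neq0$. Choose $v\equiv u \bmod\gcd(n,n_\ell)$ with $a(\beta^v)\ne0$. The classes $u\bmod n$ and $v \bmod n_\ell$ intersect, so there is a least $t\ge0$ with $S_t\ne0$. The sum (2) has $dw$ terms, and the same matrix gives $\mu\le t+1=\operatorname{rank}\mathbf T\le dw$. $\blacksquare$

### B. Parity Check and Reed–Solomon Codes as Non-Zero-Locator Codes

Consider the HT pattern

$$\{b+i_1m+i_2:\ 0\le i_1\le d_0-2,\ 0\le i_2\le\nu\}\subseteq D_{\mathcal C}, \tag{3}$$

where $d_0\ge2$, $\nu\ge0$ and $m\ge\nu+2$. The next bound is derived in [8, Sec. IV] for $\gcd(n,m)=1$. We obtain it for $\gcd(n,m)\le\nu+1$, which is the condition under which Roos [4] proved the HT bound $d\ge d_0+\nu$.

**Proposition 2.** *Let $\mathcal C(q;n,k,d)$ satisfy (3) with $\gcd(m,q)=1$ and $\gcd(n,m)\le\nu+1$. Then*

$$d\ge\left\lceil\frac{md_0-\nu}{m-\nu}\right\rceil .$$

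*Proof.* Let $\beta$ have order $m$. Let $\mathcal L$ be the Reed–Solomon code of length $m$ over $\mathbb F_q(\beta)$ generated by

$$a(x)=\prod_{h=0}^{m-\nu-2}(x-\beta^h).$$

This word has weight at most $m-\nu$. Moreover, $a(\beta^j)\ne0$ exactly when

$$j=i_1m+(m-\nu-1)+i_2,\qquad i_1\in\mathbb Z,\quad 0\le i_2\le\nu .$$

These $j$ include $\nu+1$ consecutive integers, so they meet every class modulo $\gcd(n,m)$.

Put $e=b-(m-\nu-1)$ and $\mu=md_0-\nu$. If such a $j$ lies in $[0,\mu-2]$, then $0\le i_1\le d_0-2$, and hence $j+e\in D_{\mathcal C}$ by (3). At every other $j$ in this interval, all words of $\mathcal L$ vanish at $\beta^j$. Thus (1) holds and Proposition 1 applies. $\blacksquare$

For $m=\nu+2$, the code $\mathcal L$ is a single parity check code, and the condition on $n$ says only that $m$ does not divide $n$.

**Example 2 (Even Length).** Let $q$ be odd, let $n\equiv2 \bmod 4$, and let

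$$\{1,2,5,6,9,10,13,14\}\subseteq D_{\mathcal C}.$$

This is (3) with $b=1$, $m=4$, $\nu=1$ and $d_0=5$. Proposition 2 gives $d\ge\lceil19/3\rceil=7$, while $d_0+\nu=6$. Here $\beta^2=-1=\alpha^{n/2}$, so the elements $\alpha^i\beta^h$ in (2) can coincide. The count of rank-one matrices is not affected.

## V. Conclusion and Outlook

The non-zero-locator bound follows from two observations: the combined run of zeros ends, and its end gives a nonsingular triangular matrix that is a sum of $dd_\ell$ matrices of rank one. Co-prime lengths are used only for the first observation, where the residue condition of Proposition 1 can take their place.

We have not treated decoding or the extensions in [11], [12]. It would be of interest to know how far co-primality can be relaxed there.
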